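\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square,comma,authoryear]{natbib}
\usepackage[margin=1.0in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}

\def\Pr{{\sf Pr}}\def\E{{\sf E}}
\def\R{{\mathbb R}}
\def\Ball{{\mathbb B}}
\def\ve{\varepsilon}
\def\one{{\bf 1}}
\def\cE{{\mathcal E}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Halfspace Learning and Convex Programming\\ via Iterative Constructions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An iterative construction grows a circuit level by level, wiring each new item to a few random items of the level below. Papadimitriou, Petti and Vempala proposed these constructions as a model of cortical computation, showed that they learn uniform thresholds, and asked about thresholds with general weights. We give a growth rule, built on the single primitive $A+B+C-D$, that learns every linear threshold function of $n$ Boolean inputs with polynomial size and $O(n^4\log^2 n)$ mistakes. The rule never adjusts a weight, and its only feedback is an occasional comparison of two items. The primitive is a constant-size AND/OR cell with a carry. The original constructions, which have no carry, need exponential width for some of these functions. We then show that the same rule solves convex programs. From pairwise comparisons alone, it minimizes any convex function to relative accuracy $\gamma$ in time polynomial in $n$ and $\log(1/\gamma)$, with no assumption on smoothness or conditioning. The reason is that the levels stay close to Gaussian, and their means and covariances, which are never computed, carry out an ellipsoid method.
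\end{abstract}

\section{Introduction}

\paragraph{Cortical learning.}
An algorithm that runs in the cortex has no central processor. It cannot be expected to invert a matrix, keep a list of past examples, or decide in detail which neuron is wired to which. Building on the neuroidal model of \citet{Valiant94} and the majority formula of \citet{Valiant84}, \citet{PPV16} expressed these restrictions through \emph{iterative constructions}. A circuit is grown in levels, and each new item applies a constant-size AND/OR tree to random items of the previous level. They showed that such constructions realize every uniform threshold function, and that the threshold can be learned by letting an example choose between two trees. Their third open question asks how far this extends to linear threshold functions with general weights. Behind it lies a broader question:

\smallskip
\emph{How hard a problem can be solved by a process that only attaches one small primitive, again and again, to randomly chosen items?}

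\paragraph{Linear threshold functions.}
General weights are difficult because a threshold function of $n$ bits can have exponentially small margin. \citet{Servedio04} extended Valiant's formula to approximate monotone threshold functions on most inputs, and \citet{BW06} gave exact monotone circuits of polynomial size. Both constructions start from known weights. For learning, \citet{MT94} obtained a polynomial mistake bound from cutting-plane methods. They also proved an exponential lower bound for a class of distributed weight-update rules that includes Perceptron and Winnow; see \citet{Servedio02} for the PAC setting. Perceptron can be made polynomial by maintaining and rescaling a matrix \citep{DV08}. In the assembly model of the cortex, \citet{DPV22} learn linear thresholds with a large margin under particular product distributions.

\paragraph{Convex programs and populations.}
Convex functions can be minimized in polynomial time from their values, by the ellipsoid method \citep{GLS88} or by random walks \citep{BV04}. Such algorithms can be simulated by evolution if the mutation operator is an arbitrary program \citep{PValiant14}. Much less is known about simple population methods such as differential evolution \citep{SP97}, covariance matrix adaptation \citep{HO01} and the cross-entropy method \citep{RK04}. The running-time analyses of evolution strategies that we know assume a quadratic objective, or smoothness and strong convexity; see, e.g., \citet{Jag06}, \citet{MA19} and \citet{GK22}. We know of no polynomial bound that covers all convex functions for a method that only compares and recombines members of a population.

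\paragraph{This work.}
We give one iterative construction that learns every halfspace and minimizes every convex function with polynomial resources. It extends the model of \citet{PPV16} in two ways. The primitive keeps a carry, so that it can add spike trains, and the wiring of an item may depend on one comparison between two of its leaves. The leaves are still picked at random, and every level follows the same rule. The polynomials bounding the width and depth have large degree. Our claim concerns the simplicity of the process, and not its speed relative to centralized algorithms.

Several ingredients have precedents. Adding the difference of two random individuals is the basic step of differential evolution. That repeated mating makes a population Gaussian is the theme of the infinitesimal model in genetics \citep{BEV17}. The moment updates that emerge are those of a smoothed cross-entropy method with two learning rates. As in the ellipsoid method, and in the Gaussian bandit algorithm of \citet{LG23}, we track the distance to the target in the current metric together with a log-determinant.

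\subsection{Iterative constructions with a carry}

Every item has an integer weight vector $W$, and it \emph{fires} on input $x$ if $W\cdot x>0$. Level $0$ consists of $2n$ input items, whose vectors are the standard basis vectors and their negatives. The primitive $A+B+C-D$ creates an item with vector $W_A+W_B+W_C-W_D$. These vectors describe what the items compute and need not be stored. For Boolean inputs the primitive is a serial adder of constant size (Lemma \ref{cell}).

The \emph{position} of an item at level $\ell$ is $w=2^{-\ell}W$. Thus a new item has position $(w_A+w_B+w_C-w_D)/2$. Given an objective $f:\R^n\to\R$, one item is \emph{better} than another if $f$ is strictly smaller at its position.

\medskip\noindent
\fbox{\parbox{0.97\textwidth}{
{\bf Grow($k,m,s,f$):}\\[0.05in]
Add $k$ levels. Each has $m$ items, made independently as follows.
\begin{enumerate}
\item Pick $A,B,C,D$ independently and uniformly from the previous level.
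\item With probability $s$, do the following. Exchange $C$ and $D$ if $D$ is better than $C$. Then, with a further probability $s$, replace $A,B$ by $C,D$.
\item Build $A+B+C-D$.
\end{enumerate}
}}
\medskip

Most items are wired blindly. A fraction $s$ of them use a comparison, and a fraction $s^2$ end up at the position of its winner. To learn, we grow the construction only after a mistake.

\medskip\noindent
\fbox{\parbox{0.97\textwidth}{
{\bf LearnHalfspace($k,m,s$):}\\[0.05in]
Start with level $0$. For each example $x$:
\begin{enumerate}
\item Predict $+1$ if the first item of the top level fires, and $-1$ otherwise.
\item If the label $y$ differs from the prediction, run Grow($k,m,s,f$) with $f(w)=-y\,w\cdot x$.
\end{enumerate}
}}
\medskip

Here a comparison is a single firing bit. The items $C$ and $D$ are exchanged if $D-C$ fires on a positive example, or if $C-D$ fires on a negative one.

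\subsection{Results}

We first note that the original constructions cannot represent general weights, even when negations and level-dependent distributions are allowed.

\begin{theorem}\label{thm:barrier}
Consider an iterative construction of width $m$ in which each level has its own distribution on AND/OR trees with at most $d$ leaves. The leaves at level $1$ are drawn independently from an arbitrary distribution on the inputs and their negations, and all other leaves are drawn uniformly from the previous level. Suppose that for all $j$-bit numbers $a,b$, the first item of the top level decides whether $a\ge b$ with probability at least $2/3$. Then $md\ge(2^j-1)/3$.
\end{theorem}

With a carry, general weights can be both represented and learned. Throughout, $0<\gamma\le1/3$ and $0<\delta\le1/2$. A parameter is \emph{polynomial} if it depends only on $n,\gamma,\delta$ and is bounded by a fixed polynomial in $n$, $\log(1/\gamma)$ and $1/\delta$.

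\begin{theorem}\label{thm:learning}
There are polynomial $k$, $m$ and $1/s$ for which the following holds. Let $w^*\in\R^n$ be a unit vector. Let an adversary who sees the construction choose any sequence of labeled examples with $x\neq0$ and $y\,w^*\cdot x\ge\gamma\|x\|$. Then, with probability at least $1-\delta$, LearnHalfspace($k,m,s$) makes $O\!\left(n^2\log^2\frac{n}{\gamma\delta}\right)$ mistakes.
\end{theorem}

Reserve one input for the constant $1$. Every threshold function of the other $n-1$ bits then has margin $\gamma=2^{-O(n\log n)}$ \citep{Muroga71}. This gives an answer to the question of \citet{PPV16}.

\begin{corollary}
With probability at least $1-1/n$, LearnHalfspace learns any given Boolean linear threshold function with $O(n^4\log^2n)$ mistakes and $n^{O(1)}$ items. If counterexamples are supplied for as long as they exist, the final item computes the function on every input.
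\end{corollary}

In learning, each objective is linear. Our main theorem says that the rule also succeeds when the comparisons come from an arbitrary convex function, or even a quasiconvex one. In this case no signal at all is broadcast to the items.

\begin{theorem}\label{thm:convex}
There are polynomial $T$, $m$ and $1/s$ for which the following holds. Let $f:\R^n\to\R$ be continuous with convex sublevel sets. Suppose that $K=\{f\le f_0\}$ contains a ball of radius $\gamma$ centered in the unit ball, and that $\{f=t\}$ has measure zero for every $t>f_0$. Then, with probability at least $1-\delta$, the construction obtained by running Grow($T,m,s,f$) from level $0$ contains an item whose position is in $K$.
\end{theorem}

If $f$ is convex and $t>f_0$, then $\{f=t\}$ lies in the boundary of a convex set, so the condition on level sets is automatic. If $w_0$ minimizes $f$ on the unit ball $\Ball$, then $f\le(1-\gamma)f(w_0)+\gamma\max_\Ball f$ on the ball $(1-\gamma)w_0+\gamma\Ball$. Each coordinate of a position has $O(T)$ bits, and the best item can be found by comparisons. We obtain the following.

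\begin{corollary}
Let $f:\R^n\to\R$ be any convex function. With a polynomial number of comparisons and bit operations, Grow produces, with probability at least $1-\delta$, a point $w$ such that
\[
f(w)\le\min_\Ball f+\gamma\Big(\max_\Ball f-\min_\Ball f\Big).
\]
\end{corollary}

Taking $f(w)=\max_i(a_i\cdot w-b_i)$ and $f_0=0$ in Theorem \ref{thm:convex}, the rule finds a point of any polyhedron that contains a ball as above. Linear programming reduces to this problem in polynomial time \citep{GLS88}.

The proofs follow an ellipsoid that the algorithm never sees: the covariance ellipsoid of the current level, magnified by $1/s$. Section \ref{sec:moments} computes how its center and shape change. Section \ref{sec:gauss} shows that for Gaussian levels it keeps the target inside while losing volume at a steady rate. Section \ref{sec:finite} shows that levels of polynomial width behave like Gaussian ones. Theorems \ref{thm:convex} and \ref{thm:learning} are proved in Sections \ref{sec:convex} and \ref{sec:learning}, and Section \ref{sec:discuss} lists open questions.

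\section{The primitive and its moments}\label{sec:moments}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. The constants in $O(\cdot)$ are absolute. We start with the two statements about representation.

\begin{lemma}\label{cell}
For $x\in\{0,1\}^n$, every item above level $0$ can be realized by one fixed AND/OR cell with two bits of memory, where each signal travels together with its complement. From time $2\ell+1$ on, an item at level $\ell$ outputs $1$ if $W\cdot x>0$ and $0$ otherwise.
\end{lemma}

\begin{proof}
At time $j=0,1,\dots$ an item outputs bit $j$ of $-W\cdot x$ in two's complement. So the positive input item for coordinate $i$ outputs $x_i$ at all times. The negative one outputs $x_i$ at time $0$ and is then silent. The cell holds a carry $c$, initially $0$. It forms $t=A_j+B_j+C_j-D_j+c$, outputs $t\bmod2$, and sets $c=\lfloor t/2\rfloor$. This is addition in two's complement, and $c$ stays in $\{-1,0,1,2\}$. Each bit the cell produces, and its complement, is a fixed AND/OR tree on the bits it reads and their complements. Finally $|W\cdot x|\le4^\ell$, so all bits from position $2\ell+1$ on equal the sign bit.
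\end{proof}

Unrolling time turns a construction with $T$ levels into an ordinary AND/OR circuit on the inputs and their negations, with $O(T)$ gates per item.

\begin{proof}[Proof of Theorem \ref{thm:barrier}]
A leaf at level $1$ fires with a probability of the form $p(a,b)=p_1(a)+p_2(b)$, where $0\le p_1\le1$. Fix all random choices except the leaves at level $1$. The output is then a monotone function of at most $md$ independent bits of bias $p(a,b)$. Hence the probability that the top item fires is a nondecreasing, $md$-Lipschitz function of $p(a,b)$. Comparing the inputs $(a,a)$ and $(a-1,a)$ gives $p_1(a)-p_1(a-1)\ge1/(3md)$. Now sum over $a=1,\dots,2^j-1$.
\end{proof}

\begin{defn}
Let $\nu$ be a distribution on $\R^n$ and $f$ an objective. The \emph{winner} is the better of two independent samples from $\nu$, or the first of them in case of a tie. Its density with respect to $\nu$ is
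\begin{equation}\label{eq:h}
h_\nu(w)=2-\nu\{f<f(w)\}-\nu\{f\le f(w)\}\in[0,2].
\end{equation}
\end{defn}

The following identity holds exactly, for every distribution and every objective.

\begin{lemma}\label{moments}
Suppose the leaves are drawn from a distribution with mean $\mu$ and covariance $\Sigma$, whose winner has mean $\mu_{\rm win}$ and covariance $\Sigma_{\rm win}$. Then the position of a new item has mean and covariance
\[
(1-s)\mu+s\mu_{\rm win}\qquad\text{and}\qquad(1-s^2)\Sigma+s^2\Sigma_{\rm win}.
\]
\end{lemma}

\begin{proof}
The coefficients $\frac12,\frac12,\frac12,-\frac12$ sum to $1$, so the primitive commutes with affine maps and we may take $\mu=0$. Put $v=\mu_{\rm win}$. The loser of a comparison then has mean $-v$.

With probability $1-s$ there is no comparison, and the new position has mean $0$ and second moment $\Sigma$. With probability $s-s^2$ the pair $C,D$ is ordered and $A,B$ are kept. The mean is then $v$. The second moment is still $\Sigma$, because ordering does not change $(w_C-w_D)(w_C-w_D)^T$, and $w_A+w_B$ is independent of $C,D$ with mean $0$. With probability $s^2$ the new position is the winner, with mean $v$ and second moment $\Sigma_{\rm win}+vv^T$.

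Altogether the mean is $sv$ and the second moment is $(1-s^2)\Sigma+s^2\Sigma_{\rm win}+s^2vv^T$.
\end{proof}

When $\nu$ has mean $0$ and covariance $I$, we call
\[
v=\mu_{\rm win}\quad\text{the \emph{drift}},\qquad Q=I-\Sigma_{\rm win}\quad\text{the \emph{contraction}}.
\]
A new item then has mean $sv$ and covariance $I-s^2Q$. Since $|h_\nu-1|\le1$, we have $\|v\|\le1$ and $0\preceq\Sigma_{\rm win}\preceq2I$. Hence $\|Q\|\le1$.

\section{Gaussian levels}\label{sec:gauss}

In this section $\xi$ is drawn from the standard Gaussian measure $\Gamma$ on $\R^n$, $h=h_\Gamma$, and $v,Q$ are the drift and contraction of $\Gamma$. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function. Call an objective \emph{admissible} if it is continuous, has convex sublevel sets, attains its minimum on a nonempty set $K$, and all its other level sets have measure zero. Invertible affine changes of coordinates preserve this property.

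Consider a point $u/s$, whose coordinate in the magnified ellipsoid is $u$. Section \ref{sec:finite} shows that one level changes $\|u\|^2$ by about $s^2(u^TQu-2v\cdot u)$, and lowers the log-determinant of the covariance by about $s^2\tr Q$. So we need the first expression to be at most about zero when the point is a minimizer, and the second to be positive.

The first lemma says that a level cannot contract much in the direction of a distant minimizer without also drifting toward it.

\begin{lemma}\label{contain}
Let $0<s\le1/2$ and $L=\sqrt{2\ln(1/s)}$. Let $f$ be admissible, and suppose that $u/s$ minimizes $f$ and $\|u\|\le1/L$. Then
\[
u^TQu-2v\cdot u\le14s\sqrt n .
\]
\end{lemma}

\begin{proof}
We may assume $u\ne0$. Write $u/s=Re$ with $\|e\|=1$ and $R>0$. Put $Z=e\cdot\xi$ and $a=v\cdot e=\E[hZ]$. Note that $|a|\le1$ and $L\ge1$.

Since $Re$ is a minimizer and sublevel sets are convex, $h((1-\lambda)\xi+\lambda Re)\ge h(\xi)$ for $0\le\lambda<1$. Let $g:\R\to[0,\infty)$ be Lipschitz, and let $G(\xi)$ be $g(e\cdot\xi)$ times the Gaussian density. Integrating against $G$ and changing variables,
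\[
(1-\lambda)^{-n}\int G\Big(\frac{\xi-\lambda Re}{1-\lambda}\Big)h(\xi)\,d\xi\ \ge\ \int G(\xi)h(\xi)\,d\xi ,
\]
with equality at $\lambda=0$. We may differentiate at $\lambda=0$ by dominated convergence. This gives $\int\big(nG+(\xi-Re)\cdot\nabla G\big)h\,d\xi\ge0$, that is,
\begin{equation}\label{eq:stein}
R\,\E\big[h\,(Zg(Z)-g'(Z))\big]\ \ge\ -\E\big[h\,\big((n-\|\xi\|^2)g(Z)+Zg'(Z)\big)\big].
\end{equation}
Recall that $0\le h\le2$ and $\E(n-\|\xi\|^2)^2=2n$. Taking $g=1$ gives
\begin{equation}\label{eq:a}
a\ge-3\sqrt n/R .
\end{equation}

Next take $g(z)=\max(0,1+z/L)$. Then $\E g(Z)^2\le2$ and $|g'|\le1$, so by Cauchy--Schwarz the right side of \eqref{eq:stein} is at least $-2(2\sqrt n+1)\ge-6\sqrt n$. On the left side,
\[
Zg(Z)-g'(Z)=\Big(Z+\frac{Z^2-1}{L}\Big)\one_{Z>-L}.
\]
We have $\E[|Z|\one_{Z\le-L}]=\varphi(L)$ and $\E[|Z^2-1|\one_{Z\le-L}]=L\varphi(L)$. So dropping the indicator changes the expectation on the left by at most $4\varphi(L)$. Also $\E[h(Z^2-1)]=a^2-e^TQe$. Therefore
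\[
\frac{e^TQe}{L}\le a\Big(1+\frac aL\Big)+\frac{6\sqrt n}{R}+4\varphi(L).
\]
Multiply by $\theta=L\|u\|\le1$ and subtract $2a$:
\[
\|u\|\,e^TQe-2a\le-a\Big(2-\theta\Big(1+\frac aL\Big)\Big)+\frac{6\sqrt n}{R}+4\varphi(L).
\]
The factor multiplying $-a$ lies in $[0,2]$, so by \eqref{eq:a} the right side is at most $12\sqrt n/R+4\varphi(L)$. Finally, multiply by $\|u\|=sR\le1$ and use $4\varphi(L)=4s/\sqrt{2\pi}\le2s$.
\end{proof}

To show that volume is lost we use two known inequalities. The first is the case of two equal sets, with coefficients $\lambda/2$, of the Gaussian Brunn--Minkowski inequality of \citet{Borell08}. The second is Gaussian isoperimetry \citep{Borell75,ST74}.

\begin{lemma}[Borell; Sudakov--Tsirelson]\label{borell}
Let $H$ be closed and convex with $\Gamma(H)=\Phi(t)$, $t\in\R$. Then $\Gamma(\lambda H)\ge\Phi(\lambda t)$ for all $\lambda\ge1$, and $\Gamma(H+\rho\Ball)\ge\Phi(t+\rho)$ for all $\rho\ge0$.
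\end{lemma}

The next proof distinguishes cases by the inradius of a convex set, as \citet{DS21} do for weak learning of convex sets.

\begin{lemma}\label{shrink}
There is an absolute constant $c_0>0$ such that $\tr Q\ge c_0$ for every admissible objective whose set of minimizers satisfies $\Gamma(K)\le c_0$.
\end{lemma}

\begin{proof}
For a closed convex set $H$ with $\Gamma(H)=\Phi(t)$, let
\[
\beta(H)=\int_H(n-\|\xi\|^2)\,d\Gamma=\frac{d}{d\lambda}\Gamma(\lambda H)\Big|_{\lambda=1}.
\]
If $H\supseteq\rho\Ball$ and $\lambda\ge1$, then $\lambda H=H+(\lambda-1)H\supseteq H+(\lambda-1)\rho\Ball$. So Lemma \ref{borell} gives
\begin{equation}\label{eq:beta}
\beta(H)\ge t\varphi(t)\ \text{ always},\qquad\beta(H)\ge\rho\varphi(t)\ \text{ if }H\supseteq\rho\Ball .
\end{equation}

Let $q_0=\Gamma(K)$, and assume $q_0\le1/4$. The distribution function $F$ of $f(\xi)$ is continuous on $[\min f,\infty)$. Hence for $q_0\le q<1$ the set $H_q=\{F\circ f\le q\}$ is a closed sublevel set of measure $q$. By \eqref{eq:h}, $h=2-q_0$ on $K$ and $h=2-2F\circ f$ off $K$. Thus
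\[
h=q_0\one_K+2\int_{q_0}^1\one_{H_q}\,dq .
\]
Let $t_q=\Phi^{-1}(q)$. Then $\int_{q_0}^1t_q\varphi(t_q)\,dq=\int_{t_{q_0}}^\infty t\varphi(t)^2dt\ge0$. Also $q_0\beta(K)\ge-q_0$ by \eqref{eq:beta}. Since $\tr Q=\|v\|^2+\E[h(n-\|\xi\|^2)]$, we obtain
\begin{equation}\label{eq:trace}
\tr Q\ \ge\ \|v\|^2+2\int_{q_0}^1\big(\beta(H_q)-t_q\varphi(t_q)\big)\,dq-q_0,
\end{equation}
and the integrand is nonnegative. Set $\rho=2^{-14}$.

\emph{Case 1: $H_{1/2}\supseteq\rho\Ball$.} Then $H_q\supseteq\rho\Ball$ for all $q\ge1/2$. By \eqref{eq:beta}, the middle term of \eqref{eq:trace} is at least $c'=2\int_0^\rho(\rho-t)\varphi(t)^2dt>0$.

\emph{Case 2: some point of $\rho\Ball$ lies outside $H_{1/2}$.} Separating this point from $H_{1/2}$ gives a unit vector $e$ such that $Z=e\cdot\xi\ge-\rho$ on $H_{1/2}$. The sets $H_{1/2}$ and $\{Z\ge0\}$ have equal measure, so their symmetric difference has measure at most $2\Pr(-\rho\le Z<0)\le\rho$. Since $h\ge1$ exactly on $H_{1/2}$, we have $(h-1)Z\ge0$ outside this symmetric difference. Moreover $\Pr(|h-1|\ge\frac12)\ge\frac12$ and $\Pr(|Z|<\frac14)\le\frac14$, so $\E|(h-1)Z|\ge\frac1{32}$. By Cauchy--Schwarz,
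\[
\|v\|\ge\E[(h-1)Z]\ge\tfrac1{32}-2\sqrt\rho=\tfrac1{64}.
\]

In both cases $\tr Q\ge\min\{c',2^{-12}\}-q_0$. Take $c_0=\frac12\min\{c',2^{-12}\}$.
\end{proof}

For linear objectives the drift and contraction are explicit.

\begin{lemma}\label{linear}
If $f$ is a strictly decreasing function of $e\cdot\xi$ for a unit vector $e$, then $v=e/\sqrt\pi$ and $Q=ee^T/\pi$.
\end{lemma}

\begin{proof}
Along $e$ the winner is the maximum of two independent standard normals, which has mean $1/\sqrt\pi$ and second moment $1$. Its orthogonal part is an independent standard Gaussian.
\end{proof}

\section{Finite iterative constructions}\label{sec:finite}

We now analyze $T$ levels of width $m$, with $s\le1/128$. Let $\mathcal F$ be either a single admissible objective or the family of all nonzero linear functions. Level $\ell+1$ is grown with an objective $f_\ell\in\mathcal F$, which may depend on levels $0,\dots,\ell$.

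Let $\nu_\ell$ be the empirical distribution of the positions at level $\ell$, with mean $\mu_\ell$ and covariance $\Sigma_\ell$. Thus $\mu_0=0$ and $\Sigma_0=I/n$. The \emph{coordinates of level $\ell$} are $\xi=\Sigma_\ell^{-1/2}(w-\mu_\ell)$. In these coordinates, we define:
\begin{itemize}
\item $v_\ell,Q_\ell$, the drift and contraction of $\nu_\ell$ for the objective $f_\ell$;
\item $v^\circ_\ell,Q^\circ_\ell$, the drift and contraction of $\Gamma$ for the same objective;
\item $\kappa_\ell=\int\|\xi\|^4d\nu_\ell$, so that $\kappa_\ell\ge n^2=\kappa_0$.
\end{itemize}
Let $\cE_\ell$ be the event that for every $j<\ell$, in the coordinates of level $j$, the mean of $\nu_{j+1}$ is within $s^3$ of $sv_j$ and its covariance is within $s^3$ of $I-s^2Q_j$. On $\cE_\ell$ the matrices $\Sigma_0,\dots,\Sigma_\ell$ are invertible, so the quantities above are defined.

\begin{lemma}\label{fourth}
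For every $\ell$, $\E[\kappa_\ell\one_{\cE_\ell}]\le24n^2$. Moreover, $\cE_T$ fails with probability $O(n^2T/(ms^6))$.
\end{lemma}

\begin{proof}
Condition on a history up to level $\ell$ in $\cE_\ell$, and use the coordinates of level $\ell$. For independent $\xi_1,\dots,\xi_4\sim\nu_\ell$, expanding the fourth power gives
\[
\E\Big\|\frac{\xi_1+\xi_2+\xi_3-\xi_4}{2}\Big\|^4=\frac{4\kappa_\ell+12(n^2+2n)}{16}\le\frac{\kappa_\ell}{4}+3n^2 .
\]
An item that uses a comparison either has norm at most $\frac12\sum_i\|\xi_i\|$ or is the winner. In both cases its fourth moment is at most $16\kappa_\ell$. Let $\kappa'$ be the fourth moment of $\nu_{\ell+1}$ in the present coordinates. Since $16s\le1/8$, we get $\E\kappa'\le\frac38\kappa_\ell+3n^2$.

On $\cE_{\ell+1}$, passing to the coordinates of level $\ell+1$ gives
\[
\kappa_{\ell+1}^{1/4}\le(1-2s^2)^{-1/2}\big((\kappa')^{1/4}+2s\big).
\]
As $\kappa_{\ell+1}\ge1$, this implies $\kappa_{\ell+1}\le2\kappa'$. Hence $\E[\kappa_{\ell+1}\one_{\cE_{\ell+1}}]\le\frac34\E[\kappa_\ell\one_{\cE_\ell}]+6n^2$, and the first claim follows by induction.

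Given the history, the $m$ new items are independent and have fourth moment $O(\kappa_\ell)$. So their empirical mean and second-moment matrix have mean squared error $O(\kappa_\ell/m)$, in the Euclidean and Frobenius norms. If both errors are at most $s^3/4$, then $\cE_{\ell+1}$ holds by Lemma \ref{moments}. Chebyshev's inequality gives $\Pr(\cE_\ell\setminus\cE_{\ell+1})=O(n^2/(ms^6))$. Sum over $\ell<T$.
\end{proof}

To compare a level with a Gaussian, we use the following results of \citet{Bentkus05} and \citet{VC71}.

\begin{lemma}[Bentkus]\label{bentkus}
Let $X_i\in\R^n$ be independent with mean $0$, and suppose $S=\sum_iX_i$ has covariance $I$. Then $|\Pr(S\in H)-\Gamma(H)|=O\big(n^{1/4}\sum_i\E\|X_i\|^3\big)$ for every convex set $H$.
\end{lemma}

\begin{lemma}[Vapnik--Chervonenkis]\label{vc}
Let $\mathcal H$ be a class of sets of VC dimension at most $d$, where $d\ge1$. Let $\hat\nu$ be the empirical distribution of $p\ge2$ independent samples from $\nu$. Then $\E\sup_{H\in\mathcal H}|\hat\nu(H)-\nu(H)|=O\big(\sqrt{d\log p/p}\big)$.
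\end{lemma}

Let $\mathcal H$ consist of the intersections of a halfspace with a strict or non-strict sublevel set of a function in $\mathcal F$, where either set may also be $\R^n$. These sets are convex, and $\mathcal H$ has VC dimension $O(n)$. Write $\|\nu-\nu'\|_{\mathcal H}=\sup_{H\in\mathcal H}|\nu(H)-\nu'(H)|$. Let $\Gamma_\ell$ be the Gaussian with mean $\mu_\ell$ and covariance $\Sigma_\ell$, and set
\[
\Delta_\ell=\|\nu_\ell-\Gamma_\ell\|_{\mathcal H},\qquad r=\big\lceil\tfrac13\log_2(1/s)\big\rceil .
\]
Comparisons are so rare that a typical item sees none in its last $r$ generations. It is therefore a signed sum of $4^r$ independent positions.

\begin{lemma}\label{clt}
If $m\ge s^{-4}$ and $\ell\ge r$, then $\E[\Delta_\ell\one_{\cE_\ell}]=O(n^3s^{1/3})$.
\end{lemma}

\begin{proof}
Condition on a history up to level $\ell-r$ in $\cE_{\ell-r}$. Build a \emph{shadow} of the next $r$ levels, which makes the same picks in Step 1 but always skips Step 2. The shadow does not depend on the objectives. Let $\tilde\nu$ be the empirical distribution of its last level. Let $\omega$ be the law of the root of a complete depth-$r$ tree of primitives whose leaves are independent samples from $\nu_{\ell-r}$. We pass from $\nu_\ell$ to $\Gamma_\ell$ in four steps.

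(i) An item coincides with its shadow unless Step 2 was performed for it or for one of its Step 1 ancestors above level $\ell-r$. There are fewer than $4^r$ such items. Hence $\E\|\nu_\ell-\tilde\nu\|_{\mathcal H}\le4^rs=O(s^{1/3})$.

(ii) Let $p=\lceil1/s\rceil$, and let $\hat\nu$ be the empirical distribution of the first $p$ shadow items at level $\ell$. The shadow items are exchangeable, and $\tilde\nu$ is the average of the empirical distributions of all their subsets of size $p$. By convexity, $\E\|\tilde\nu-\omega\|_{\mathcal H}\le\E\|\hat\nu-\omega\|_{\mathcal H}$. Trace the ancestors of these $p$ items down to level $\ell-r+1$. Some item is picked twice with probability at most $p^216^r/m=O(s^{2/3})$. The shadow items at level $\ell-r+1$ are independent of each other and of these picks. So, given picks without repetition, the $p$ items are independent samples from $\omega$. Lemma \ref{vc} now gives $\E\|\tilde\nu-\omega\|_{\mathcal H}=O(\sqrt n\,s^{1/3})$.

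(iii) In the coordinates of level $\ell-r$, $\omega$ is the law of $2^{-r}\sum_{i=1}^{4^r}\pm\xi_i$, with fixed signs and independent $\xi_i$ of mean $0$ and covariance $I$. By Lemma \ref{bentkus},
\[
\|\omega-\Gamma_{\ell-r}\|_{\mathcal H}=O\big(n^{1/4}2^{-r}\kappa_{\ell-r}^{3/4}\big)=O\big(n\,s^{1/3}\kappa_{\ell-r}\big).
\]

(iv) On $\cE_\ell$, the relative entropy of $\Gamma_{j+1}$ with respect to $\Gamma_j$ is $O(s^2+ns^4)$ for each $j<\ell$. By Pinsker's inequality, $\|\Gamma_{\ell-r}-\Gamma_\ell\|_{\mathcal H}=O(rs\sqrt n)=O(\sqrt n\,s^{1/3})$.

Add the four bounds and average over the history, using Lemma \ref{fourth}.
\end{proof}

\begin{lemma}\label{stable}
On $\cE_\ell$, $\ \|v_\ell-v_\ell^\circ\|+\|Q_\ell-Q_\ell^\circ\|=O\big(\sqrt{\Delta_\ell\kappa_\ell}\big)$.
\end{lemma}

\begin{proof}
Use the coordinates of level $\ell$ and drop the subscript. By \eqref{eq:h}, $|h_\nu-h_\Gamma|\le2\Delta$ everywhere. Also $h_\Gamma=\int_0^2\one_{h_\Gamma>t}\,dt$, and each set $\{h_\Gamma>t\}$ is empty, all of $\R^n$, or a strict or non-strict sublevel set of the objective. So the winners under $\nu$ and under $\Gamma$ fall in any given halfspace with probabilities that differ by at most $4\Delta$.

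Let $e$ be a unit vector. Each winner satisfies $|e\cdot\xi|>t$ with probability at most $6\kappa/t^4$. Hence their first moments along $e$, and their second moments along $e$, differ by at most
\[
2\int_0^\infty(1+2t)\min\{4\Delta,\ 6\kappa/t^4\}\,dt=O(\sqrt{\Delta\kappa}),
\]
where we used $\Delta\le1\le\kappa$. Both means have norm at most $1$, so the same bound holds for the variances along $e$.
\end{proof}

We now define the two quantities that drive the proofs:
\[
d_\ell(w)=s\big\|\Sigma_\ell^{-1/2}(w-\mu_\ell)\big\|,\qquad V_\ell=\ln\frac{\det\Sigma_0}{\det\Sigma_\ell}.
\]
The set $\{d_\ell\le1\}$ is the magnified ellipsoid, and $V_\ell$ measures the volume it has lost. Let $\ve_\ell=s+\sqrt{\Delta_\ell\kappa_\ell}$, and note that $\ve_\ell\ge\Delta_\ell$.

\begin{lemma}\label{simulate}
There is an absolute constant $c_1\ge1$ with the following property. Let $T\ge s^{-2}$ and $m\ge c_1n^2T/(\delta s^6)$. Then, with probability at least $1-\delta/2$, the event $\cE_T$ holds and
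\begin{equation}\label{eq:avg}
\frac1T\sum_{\ell<T}\ve_\ell\ \le\ \bar\ve:=\frac{c_1n^3s^{1/6}}{\delta}.
\end{equation}
On $\cE_T$, for every $\ell<T$ and every $w$ with $d_\ell(w)\le1$, writing $u=s\Sigma_\ell^{-1/2}(w-\mu_\ell)$,
\begin{align}
d_{\ell+1}(w)^2&=d_\ell(w)^2+s^2\big(u^TQ_\ell^\circ u-2v_\ell^\circ\cdot u+O(\ve_\ell)\big),\label{eq:d}\\
V_{\ell+1}&=V_\ell+s^2\big(\tr Q_\ell^\circ+O(n\ve_\ell)\big).\label{eq:V}
\end{align}
\end{lemma}

\begin{proof}
By Lemma \ref{fourth}, $\cE_T$ fails with probability at most $\delta/4$ if $c_1$ is large. By Cauchy--Schwarz and Lemmas \ref{fourth} and \ref{clt}, $\E[\ve_\ell\one_{\cE_\ell}]$ is $O(n^3s^{1/6})$ for $\ell\ge r$ and $O(n)$ for $\ell<r$. Since $r/T\le s$, Markov's inequality shows that $\cE_T$ holds while \eqref{eq:avg} fails with probability at most $\delta/4$.

On $\cE_T$, in the coordinates of level $\ell$, the next level has mean $\mu'=sv_\ell+O(s^3)$ and covariance $S=I-s^2Q_\ell+O(s^3)$. Thus $S^{-1}=I+s^2Q_\ell+O(s^3)$, and
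\[
d_{\ell+1}(w)^2=(u-s\mu')^TS^{-1}(u-s\mu')=\|u\|^2+s^2\big(u^TQ_\ell u-2v_\ell\cdot u\big)+O(s^3).
\]
Likewise $V_{\ell+1}-V_\ell=-\ln\det S=s^2\tr Q_\ell+O(ns^3)$. Apply Lemma \ref{stable}.
\end{proof}

\subsection{Choice of parameters}

For both theorems we set
\[
X=\frac{n\ln(1/\gamma)}{\delta}\ge2,\qquad s=X^{-c},\qquad L=\sqrt{2\ln(1/s)},\qquad N=2n\ln\frac1{s\gamma},
\]
where $c$ is a large absolute constant. Once $T$ is specified, we take $m=\lceil c_1n^2T/(\delta s^6)\rceil$. We have $N\le4cX^2$, $L^2\le2cX$ and $\bar\ve\le c_1X^{3-c/6}$, so
\begin{equation}\label{eq:small}
nNL^2\,\bar\ve\le8c_1c^2X^{7-c/6}.
\end{equation}
The constants hidden in the lemmas above do not depend on $c$. We may therefore choose $c$ so that \eqref{eq:small} is below any absolute constant needed later. With $c$ fixed, $1/s$ is polynomial and $N=O(n\log\frac n{\gamma\delta})$.

\begin{lemma}\label{budget}
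If $d_\ell\le1$ on some ball of radius $\gamma$, then $V_\ell\le N$.
\end{lemma}

\begin{proof}
The semi-axes of the ellipsoid $\{d_\ell\le1\}$ are then at least $\gamma$. So every eigenvalue of $\Sigma_\ell$ is at least $(s\gamma)^2$, while $\det\Sigma_0\le1$.
\end{proof}

\section{Convergence of iterative constructions on convex programs}\label{sec:convex}

\begin{proof}[Proof of Theorem \ref{thm:convex}]
The runs with objectives $f$ and $\max\{f,f_0\}$ are identical up to and including the first level that has a position in $K$. So we may replace $f$ by $\max\{f,f_0\}$, which is admissible and has $K$ as its set of minimizers.

Let $T=\lceil2N/(c_0s^2)\rceil$, so that $s^2T=O(N)$. Suppose that $\cE_T$ and \eqref{eq:avg} hold, but no position lies in $K$. By Lemma \ref{simulate}, it suffices to derive a contradiction.

First we show that the ellipsoid keeps the target ball. Let $w$ be a point of the given ball of radius $\gamma$ in $K$. Then $\|w\|\le2$, so $d_0(w)^2\le4s^2n$. Let $\ell\le T$, and assume that $d_j(w)\le1/L$ for all $j<\ell$. In the coordinates of level $j$, the point $w$ is a minimizer to which Lemma \ref{contain} applies. By \eqref{eq:d} and \eqref{eq:avg},
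\[
d_\ell(w)^2\le4s^2n+s^2\sum_{j<\ell}\big(14s\sqrt n+O(\ve_j)\big)=O(N\bar\ve).
\]
By \eqref{eq:small} this is at most $1/L^2$. By induction, $d_T\le1/L\le1$ on the whole ball. Lemma \ref{budget} gives $V_T\le N$.

Next we show that the ellipsoid loses more volume than this. Since $\nu_\ell(K)=0$ and $K\in\mathcal H$, we have $\Gamma_\ell(K)\le\Delta_\ell\le\ve_\ell$. If $\ve_\ell\le c_0$, then $\tr Q_\ell^\circ\ge c_0$ by Lemma \ref{shrink}. Otherwise we use $\tr Q^\circ_\ell\ge-n$. In either case $\tr Q_\ell^\circ\ge c_0-O(n\ve_\ell)$. By \eqref{eq:V}, \eqref{eq:avg} and \eqref{eq:small},
\[
V_T\ge s^2T\big(c_0-O(n\bar\ve)\big)>\frac{c_0s^2T}{2}\ge N ,
\]
a contradiction.
\end{proof}

\section{Learning}\label{sec:learning}

In learning, the target does not minimize the current objective. We know only that it is at least as good as the item that erred. On the scale of the magnified ellipsoid that item is almost at the center, so each mistake supplies a nearly central cut. We follow the cut for a limited number of levels, so that the center does not move far past the target.

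\begin{proof}[Proof of Theorem \ref{thm:learning}]
Let
\[
k=\Big\lfloor\frac1{40Ns^2}\Big\rfloor,\qquad\tau=ks^2,\qquad M=\lceil4N/\tau\rceil,\qquad T=Mk.
\]
By \eqref{eq:small}, $k\ge1$. Hence $\frac1{80N}\le\tau\le\frac1{40N}$, $M=O(N^2)$, and $s^2T=M\tau\in[4N,5N]$. We show that with probability at least $1-\delta$ there are fewer than $M$ mistakes. We may fix the adversary's random choices. If the mistakes stop early, we continue to level $T$ with an arbitrary fixed linear objective, so that Lemma \ref{simulate} applies.

For $0\le i<M$, let $\rho_i$ be the norm of the first item of level $ik$ in the coordinates of that level. The average squared norm over a level is $n$. For $i\ge1$ the items of the level are exchangeable and $\cE_{ik}$ is symmetric in them, while $\rho_0=\sqrt n$. So $\E[\rho_i\one_{\cE_{ik}}]\le\sqrt n$. By Markov's inequality and Lemma \ref{simulate}, with probability at least $1-\delta$ we have $\cE_T$, \eqref{eq:avg} and
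\begin{equation}\label{eq:rho}
\sum_{i<M}\rho_i\le2M\sqrt n/\delta .
\end{equation}
Assume all three, and suppose that $M$ mistakes occur.

Fix $w$ with $\|w-w^*\|\le\gamma$. By the margin assumption, $y\,w\cdot x\ge0$ for every example. We prove by induction that $d_\ell(w)\le1$ for all $\ell\le T$. Consider the mistake $(x,y)$ made when level $ik$ is on top, and put $z=yx$. For $ik\le\ell<(i+1)k$ let
\[
\sigma_\ell=\sqrt{z^T\Sigma_\ell z},\qquad e_\ell=\frac{\Sigma_\ell^{1/2}z}{\sigma_\ell},\qquad a_\ell=\frac{s\,(w-\mu_\ell)\cdot z}{\sigma_\ell}.
\]
Then $e_\ell$ is a unit vector and $a_\ell=e_\ell\cdot u$, with $u$ as in Lemma \ref{simulate}. So $|a_\ell|\le1$ at the levels covered by the induction hypothesis. In the coordinates of level $\ell$, the objective is a strictly decreasing function of $e_\ell\cdot\xi$. Lemma \ref{linear} gives
\begin{equation}\label{eq:lin}
\tr Q_\ell^\circ=\frac1\pi,\qquad u^TQ_\ell^\circ u-2v_\ell^\circ\cdot u=\frac{a_\ell^2}{\pi}-\frac{2a_\ell}{\sqrt\pi}\le2\max\{0,-a_\ell\}.
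\end{equation}

We now bound $a_\ell$ from below. The item that erred has a position $w'$ with $w'\cdot z\le0\le w\cdot z$. Hence
\[
a_{ik}\ge\frac{s\,(w'-\mu_{ik})\cdot z}{\sigma_{ik}}\ge-s\rho_i .
\]
On $\cE_T$ we have $|(\mu_{\ell+1}-\mu_\ell)\cdot z|\le(s+s^3)\sigma_\ell$ and $|\sigma_{\ell+1}^2/\sigma_\ell^2-1|\le s^2+s^3$. As $|a_\ell|\le1$, one level changes $a_\ell$ by at most $2s^2$. Thus $a_\ell\ge-s\rho_i-2\tau$ throughout these $k$ levels.

Summing \eqref{eq:d} over all earlier levels, and using \eqref{eq:lin}, \eqref{eq:rho} and \eqref{eq:avg}, we get
\[
d_\ell(w)^2\le4s^2n+\sum_{i<M}2\tau(s\rho_i+2\tau)+O(N\bar\ve)\le4M\tau^2+O(N\bar\ve).
\]
Here $4M\tau^2\le20N\tau\le1/2$, so $d_\ell(w)\le1$ by \eqref{eq:small}. This completes the induction.

Lemma \ref{budget} now gives $V_T\le N$. But \eqref{eq:V}, \eqref{eq:lin}, \eqref{eq:avg} and \eqref{eq:small} give
\[
V_T\ge4N\Big(\frac1\pi-O(n\bar\ve)\Big)>N,
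\]
a contradiction. So there are fewer than $M=O\big(n^2\log^2\frac n{\gamma\delta}\big)$ mistakes, and fewer than $mT$ items are built.
\end{proof}

\section{Discussion}\label{sec:discuss}

Random wiring, one constant-size primitive and rare pairwise comparisons suffice for convex programming, and for learning halfspaces of exponentially small margin. The matrix that centralized algorithms maintain is held here in the diversity of a level. The following questions remain open.

\begin{enumerate}
\item How small can the construction be? A level needs more than $n$ items to have invertible covariance. Our bound is far larger, mainly because of the crude Gaussian approximation in Section \ref{sec:finite}.

\item Can the levels be removed? \citet{PPV16} also study wild and exponential constructions, in which leaves are drawn from all earlier items. Their analysis concerns a single firing probability, whereas here a whole covariance must shrink.

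\item Our adders are exact. Is there a rule of comparable simplicity that learns every halfspace when items carry only noisy firing rates?

\item Can a growth rule learn a threshold function of a few relevant inputs with a number of mistakes that depends only logarithmically on $n$?
\end{enumerate}

\end{document}
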